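\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
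\DeclareMathOperator{\dist}{dist}

\title{Sharp Lower Bounds for Multi-Pass Algorithms\\ on Randomly Perturbed Inverse Singular Value Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how accurately an inverse singular value problem can be solved in $N$ passes through its $n$ basis matrices. The Cayley-free two-step algorithm of Fan, Shen, Luo and Lou makes three passes per iteration and converges cubically. We consider arbitrary basis matrices perturbed by Gaussian noise, distinct positive singular values, and a small initial residual $\eps$. Algorithms may be adaptive and randomized and may have unlimited memory, but the total output of their passes is limited to a fixed fraction of the size of the data. Suppose that, after the usual initialization, each pass either assembles matrices or forms Jacobians. Then with high probability the error is at least $(\eps/\Theta)^{3^{N/3}}$, where $\Theta$ is polynomial in the dimensions, $N$, the scales of the problem and $\log(1/\eps)$. Only the schedule of the two-step algorithm can reach this exponent. If a pass may return arbitrary linear measurements, the exponent becomes the Fibonacci number $F_{N+1}$. The first exponent is attained when $N\le n/4$ is a multiple of three, and the second when $N\le n/800$.
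\end{abstract}

\section{Introduction}

In an inverse singular value problem (ISVP), one looks for a matrix with given singular values in an affine family. Let $m\ge n\ge2$, let $A_0,\dots,A_n\in\R^{m\times n}$, and put
\[
A(c):=A_0+\sum_{j=1}^n c_jA_j,\qquad c\in\R^n .
\]
Write $\sigma(M)\in\R^n$ for the vector of singular values of $M$ in decreasing order. The following formulation is due to Chu \cite{Chu}.

\begin{problem}[\textbf{ISVP}]
Given $\sigma^*\in\R^n$, find a zero $c^*$ of $f(c):=\sigma(A(c))-\sigma^*$.
\end{problem}

Where the singular values are distinct and positive, $f$ is analytic. Its Jacobian $J(c)$ has the entries $u_i^TA_jv_i$, where $u_i$ and $v_i$ are the singular vectors of $A(c)$. Chu's Newton-type method \cite{Chu} and the Ulm-like method of Vong, Bai and Jin \cite{VBJ} assemble one matrix $A(c)$ and form one approximate Jacobian per iteration, and they converge quadratically. Ma \cite{Ma22} obtained cubic root-convergence with a second assembly in each iteration. Fan, Shen, Luo and Lou \cite{FSLL} kept this rate while removing the Cayley transforms, using a refinement of Aishima \cite{Ai}. Another cubic method based on matrix products is given in \cite{Ma26}. The main estimate of \cite{FSLL} is
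\begin{equation}\label{FSLL}
\|c^k-c^*\|\le Lr\,2^{-3^k}\qquad\text{whenever }\|c^0-c^*\|<r,
\end{equation}
provided that $J(c^*)$ is nonsingular and the initial approximate inverse is accurate enough.

These methods keep little of what they compute, so one may ask whether a better use of the same information could raise the base $3$ in \eqref{FSLL}. For general nonlinear systems such gains exist: Werner's method \cite{We} has order $1+\sqrt2$ with one function value and one Jacobian per step. The ISVP offers further possibilities. The assembled matrices determine $f$ on the whole affine hull of the iterates, and an approximate Jacobian can be formed from any vectors $u_i,v_i$.

We answer this question by counting passes through the $mn^2$ entries of $A_1,\dots,A_n$ and treating all other work as free. We assume that the basis matrices carry Gaussian noise, that $A(c^0)$ has distinct positive singular values, and that $\eps:=\|f(c^0)\|$ is small. With high probability, the best error after $N$ passes is then $\eps^E$, up to a polynomial factor in the base, where $E$ is as follows.
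\begin{itemize}
\item[(i)] Suppose that the algorithm starts with $A(c^0)$ and a Jacobian pass, that each later pass either assembles matrices or forms Jacobian rows, and that at most $mn^2/5$ numbers are returned in total, with $n\ge10$. Then $E$ is at most an explicit product determined by the order of the passes. This product is at most $3^{N/3}$, with equality only for the schedule of the two-step algorithms (Theorem \ref{thmA}).
\item[(ii)] Suppose that the passes after the first may return arbitrary linear measurements of the basis matrices, at most $mn^2/400-2mn$ in total. Then $E$ is at most the Fibonacci number $F_{N+1}$ (Theorem \ref{thmB}).
\end{itemize}
Both bounds are attained when $N$ is at most a small constant times $n$ (Theorem \ref{thmC}). So the order $3^{1/3}\approx1.442$ per pass achieved in \cite{FSLL} is optimal for the kind of passes used there. General linear passes raise it to $(1+\sqrt5)/2\approx1.618$ and no further.

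Some limit on the output of the passes is necessary, because $mn^2$ measurements reveal the whole problem. The bounds therefore cover a number of iterations proportional to $n$. They exclude an estimate like \eqref{FSLL} with a larger base and constants of moderate size (Corollary \ref{corA}), but they do not concern the limit $k\to\infty$ at fixed $n$. They also do not count arithmetic operations, and they do not apply to exactly structured bases such as Toeplitz ones.

We know of no earlier lower bound of this kind for the ISVP. Bounds on the order in terms of the information used go back to Wo\'zniakowski \cite{Wo}, and oracle bounds with fresh or reused Hessians are proved in \cite{ASS,ZCLZ}. In these works the adversary chooses from a large class of smooth functions, whereas here $f$ must be a singular value map and the algorithm sees the underlying matrices. Closer in technique are the lower bounds for matrix-vector products \cite{SER,BHSW,DEM} and for rounds of linear measurements \cite{KW}. We borrow from them the use of an unobserved random part of the data, but they do not treat superlinear convergence. Our main tools are a probabilistic bound on the numerical rank of the derivatives of a matrix function (Lemma \ref{lemD}) and a rank estimate for the derivative of the singular vectors (Lemma \ref{lemR}). The matching upper bounds use the classical ideas of a frozen Jacobian \cite{Sh,Br} and of a Jacobian computed concurrently with the residual \cite{Bo}.

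Section \ref{sec2} describes the class of algorithms. Section \ref{sec3} proves the bounds, and Section \ref{sec4} applies them to the two-step algorithms.

\section{The Class of Algorithms}\label{sec2}

We first fix notation. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $s_1(Y)\ge s_2(Y)\ge\cdots$ are the singular values of a linear map $Y$, continued by zeros. The orthogonal projector onto a subspace $\cV$ is $P_\cV$. Let $\M:=\R^{m\times n}$, and let $\T$ be the space of linear maps $\R^n\to\M$, regarded as $mn\times n$ matrices. Both spaces carry the Frobenius inner product, and their unit elements are those with $\|\cdot\|_F=1$. For $Z\in\M$ and $x\in\R^n$, let $Z\otimes x\in\T$ be the map $c\mapsto(x^Tc)Z$. Thus $\langle H,Z\otimes x\rangle=\langle Hx,Z\rangle$ for $H\in\T$. The Fibonacci numbers start with $F_1=F_2=1$.

We translate the unknown so that $c^0=0$, and write $A(c)=A_0+\cA c$ with $\cA\in\T$.

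\begin{definition}
Let $N\ge2$. An \emph{$N$-pass algorithm} is given $\sigma^*$, and its first pass returns $A(c^0)=A_0$. In each pass $t=2,\dots,N$, it chooses finitely many $S\in\T$ and receives the numbers $\langle\cA,S\rangle$. It then outputs $\hat c\in\R^n$. The choices and the output are arbitrary Borel functions of the earlier answers and of a random seed independent of $\cA$.
\end{definition}

Two kinds of passes occur in the existing methods. An \emph{assembly pass} returns $A(x)$ for finitely many points $x$. A \emph{Jacobian pass} returns $\cA^TZ=(\langle A_j,Z\rangle)_{j=1}^n$ for finitely many $Z\in\M$. The choice $Z=u_iv_i^T$, $1\le i\le n$, gives the rows of an exact or approximate Jacobian.

\begin{definition}
An $N$-pass algorithm is \emph{separated of size $(p,q)$} if its second pass is a Jacobian pass, every later pass is of one of these two kinds, and passes $2,\dots,N$ use at most $p$ points $x$ and at most $q$ matrices $Z$ in total. Let $2=t_1<\dots<t_K$ be the numbers of the Jacobian passes, and put $t_{K+1}:=N+2$. The \emph{exponent} of the run is
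\[
E:=\prod_{i=1}^K(t_{i+1}-t_i).
\]
\end{definition}

The kind of each pass may be chosen adaptively, in which case $E$ is random. The factors of $E$ add up to $N$, and every positive integer $j$ satisfies $j\le3^{j/3}$, with equality only for $j=3$. Hence
\begin{equation}\label{E3}
E\le3^{N/3},\quad\text{with equality if and only if $N=3K$ and $t_i=3i-1$ for all $i$.}
\end{equation}
We will also use the description $E=a_N+h_N$, where $(a_2,h_2):=(1,1)$ and
\begin{equation}\label{rec}
(a_{t+1},h_{t+1}):=
\begin{cases}
(a_t+h_t,\,h_t)&\text{if pass $t+1$ is an assembly pass},\\
(a_t,\,a_t)&\text{if pass $t+1$ is a Jacobian pass}.
\end{cases}
\end{equation}
Indeed, $h_t=a_{t_i}$ and $a_t=(t-t_i+1)h_t$ when $t_i$ is the last Jacobian pass up to time $t$. In particular, $h_t\le a_t\le Nh_t$.

The algorithms of \cite{Ma22} and \cite[Algorithm 2]{FSLL} use $A_1,\dots,A_n$ only to form, in this order,
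\[
A(c^0),\ J_0,\ A(\bar c^{\,0}),\qquad A(c^1),\ J_1,\ A(\bar c^{\,1}),\qquad\dots,
\]
where $\bar c^{\,k}$ is the intermediate iterate and $J_k$ is the approximate Jacobian. So they compute $c^k$ as separated algorithms with
\begin{equation}\label{two}
N=3k,\qquad p=2k-1,\qquad q=kn,\qquad E=3^k.
\end{equation}
This is the equality case of \eqref{E3}. The one-step methods of \cite{Chu,VBJ} have $N=2k$ and $E=2^k$.

The next algorithm will show that our bounds are sharp. It keeps two points $x,y$ for which $A(x)$ and $J(y)$ are known. A singular value decomposition of $A(x)$, which needs no pass, supplies $f(x)$ and the vectors needed to request $J(x)$.

\begin{algo}[Newton's method with a delayed Jacobian]\label{alg}\leavevmode
\begin{enumerate}
\item Form $A(c^0)$ and then $J(c^0)$. Set $x:=c^0$ and $y:=c^0$.
\item For $t=3,\dots,N$, put $x^+:=x-J(y)^{-1}f(x)$ and do one of the following.
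\begin{itemize}
\item[(a)] Form $A(x^+)$, and replace $(x,y)$ by $(x^+,y)$.
\item[(b)] Form $J(x)$, and replace $(x,y)$ by $(x,x)$.
\item[(c)] Form $A(x^+)$ and $J(x)$ in the same pass, and replace $(x,y)$ by $(x^+,x)$.
\end{itemize}
\item Output $\hat c:=x-J(y)^{-1}f(x)$.
\end{enumerate}
\end{algo}

\section{Lower Bound Analysis}\label{sec3}

Throughout this section $A_0$, $\sigma^*$, $\overline{\cA}\in\T$ and $\nu>0$ are fixed, and the algorithm may depend on them. We assume that
\begin{equation}\label{H1}
\cA=\overline{\cA}+\nu\cG,\qquad
\gamma:=\min_{1\le i\le n}\bigl(\sigma_i(A_0)-\sigma_{i+1}(A_0)\bigr)>0,
\end{equation}
where $\cG$ has independent standard normal entries and $\sigma_{n+1}:=0$. We also assume that $\eps=\|\sigma(A_0)-\sigma^*\|$ and a number $\Lambda$ satisfy
\begin{equation}\label{H2}
\Lambda\ge\max\{m,\,N,\,\|A_0\|,\,\gamma^{-1},\,\|\overline{\cA}\|_F,\,\nu,\,\nu^{-1}\},
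\qquad e^{-\Lambda}\le\eps\le\Lambda^{-C}.
\end{equation}
Here $C$ is a sufficiently large absolute constant. When the other data are fixed, every small enough $\eps>0$ is allowed, with $\Lambda=\log(1/\eps)$.

We write $x\lesssim y$ if $x\le\Lambda^by$ for an absolute constant $b$. The constant $b$ never depends on $C$ or on the number of the pass. Since $\Lambda\ge2$, this notation absorbs absolute factors.

The first two lemmas collect the perturbation theory that we need. Put $\Phi(M):=\sigma'(M)^T$, so that $J(c)=\Phi(A(c))^T\cA$. The derivative of $\Phi$ at $M$ in the direction $Z$ is $\Phi'(M)[Z]\in\T$.

\begin{lemma}\label{lemS}
The map $\sigma$ extends holomorphically to the complex ball $\|M-A_0\|_F<\gamma/2$. Its first two derivatives are $\lesssim1$ on the concentric ball of radius $\gamma/4$. For real $M$ in the latter ball, the following assertions hold:
\begin{itemize}
\item[\rm(i)] $\Phi(M):\R^n\to\M$ is an isometry;
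\item[\rm(ii)] for each $i$, the map $K_i:Z\mapsto\Phi'(M)[Z]e_i$ has rank at most $m+n-2$;
\item[\rm(iii)] if $\Phi(M)^TZ=0$, then $\Phi'(M)[Z]\,\sigma(M)=Z$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider $\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$. At $M=A_0$ this matrix is real symmetric, and $\sigma_i(A_0)$ is a simple eigenvalue at distance at least $\gamma$ from the others. After a complex perturbation of norm less than $\gamma/2$, exactly one eigenvalue, counted with multiplicity, lies within $\gamma/2$ of $\sigma_i(A_0)$. It is holomorphic in $M$ and equals $\sigma_i(M)$ for real $M$. Cauchy's estimates give the bounds on the derivatives.

For real $M$ we have $\Phi(M)e_i=u_iv_i^T$, which gives (i). A derivative of $u_iv_i^T$ has the form $\dot uv_i^T+u_i\dot v^T$ with $\dot u\perp u_i$ and $\dot v\perp v_i$, which gives (ii). Differentiating $M=\Phi(M)\sigma(M)$ yields $Z=\Phi'(M)[Z]\sigma(M)+\Phi(M)\Phi(M)^TZ$, which gives (iii).
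\end{proof}

Define
\[
\Omega:=\{\cA\in\T:\ \|\cA\|_F\le\Lambda^7,\ \|J(0)^{-1}\|\le\Lambda^7\}.
\]
Let $\widetilde\Omega$ be the set of complex $\cA$ at Frobenius distance less than $\Lambda^{-8}$ from $\Omega$.

\begin{lemma}\label{lemC}
We have $\Pr(\cA\notin\Omega)\le\Lambda^{-2}$. There is $r_0\in(0,1]$ such that, for $\cA\in\widetilde\Omega$ and complex $c,c'$ of norm at most $r_0$,
\begin{equation}\label{lip}
\begin{gathered}
\|A(c)-A_0\|_F<\gamma/4,\qquad\|\Phi(A(c))\|\le2,\\
\|J(c)^{-1}\|\le4\Lambda^7,\qquad\|J(c)-J(c')\|\lesssim\|c-c'\|.
\end{gathered}
\end{equation}
The function $f$ has exactly one zero $c^*$ of norm at most $r_0$. It is holomorphic in $\cA\in\widetilde\Omega$ and real for real $\cA$. For $\cA\in\Omega$,
\begin{equation}\label{size}
\Lambda^{-7}\eps\le\|c^*\|\le4\Lambda^7\eps\le r_0/2.
\end{equation}
\end{lemma}

\begin{proof}
Since $\mathbb E\|\cA\|_F\le\Lambda+\Lambda^{5/2}\le\Lambda^4$, the first condition in $\Omega$ fails with probability at most $\Lambda^{-3}$. By Lemma \ref{lemS}(i), $J(0)$ is a fixed matrix plus $\nu$ times a standard Gaussian matrix. The distance of a given column from the span of the others is less than $\sqrt n\Lambda^{-7}$ with probability at most $\sqrt n\Lambda^{-7}/\nu$. The reciprocals of these distances are the norms of the rows of $J(0)^{-1}$. So the second condition fails with probability at most $\Lambda^{-4}$, and the first assertion follows.

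On $\widetilde\Omega$, both $\|\cA\|_F$ and $\|J(0)^{-1}\|$ are at most $2\Lambda^7$. By Lemma \ref{lemS}, we can choose $r_0=\Lambda^{-b}$, with $b$ absolute, so that $\|I-J(0)^{-1}J(c)\|\le1/2$ and \eqref{lip} hold on the ball $\|c\|\le r_0$. The map $c\mapsto c-J(0)^{-1}f(c)$ moves the origin by at most $2\Lambda^7\eps$, which is at most $r_0/4$ for large $C$. It is therefore a contraction of the ball, and its fixed point satisfies $\|c^*\|\le4\Lambda^7\eps$. The iterates starting from $0$ are holomorphic in $\cA$, are real for real $\cA$, and converge uniformly, so $c^*$ has the same two properties. Finally, Lemma \ref{lemS}(i) gives $\eps\le\|\cA c^*\|_F\le\Lambda^7\|c^*\|$ on $\Omega$.
\end{proof}

Thus $c^*$ is the solution nearest to $c^0$. We regard $c^*$, $M_*:=A(c^*)$, $\Phi_*:=\Phi(M_*)$ and $J_*:=J(c^*)$ as functions of $\cA$, and write $\partial_H$ for the derivative in a direction $H\in\T$. Differentiating $\sigma(A_0+\cA c^*)=\sigma^*$, we obtain on $\Omega$
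\begin{equation}\label{dc}
\partial_Hc^*=-J_*^{-1}\Phi_*^THc^*,\qquad\text{where }\|J_*\|\le\Lambda^7.
\end{equation}
Since $\partial_HM_*=Hc^*+\cA\,\partial_Hc^*$, it follows that
\begin{equation}\label{dphi}
Hc^*=\mu Z,\quad\Phi_*^TZ=0\quad\Longrightarrow\quad
\partial_Hc^*=0,\quad\partial_H\Phi_*=\mu\,\Phi'(M_*)[Z].
\end{equation}

Now fix an algorithm. Let $\cF_t$ be the $\sigma$-field generated by its seed and the answers to its first $t$ passes. Let $\cS_t$ be the span of all $S\in\T$ chosen in passes $2,\dots,t$, with $\cS_1=\{0\}$, and put $\cN_t:=\cS_t^\perp$. Note that $\cS_{t+1}$ is determined by $\cF_t$. The next fact is standard; see \cite{SER,KW} for similar statements.

\begin{lemma}\label{lemG}
Conditionally on $\cF_t$, the map $\cA$ is a fixed element of $\T$ plus $\nu$ times a standard Gaussian element of $\cN_t$.
\end{lemma}

\begin{proof}
This holds for $t=1$. If it holds for $t$, then, given $\cF_t$, the components of the Gaussian element in $\cN_t\cap\cS_{t+1}$ and in $\cN_{t+1}$ are independent. Pass $t+1$ reveals exactly the first component.
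\end{proof}

The following lemma is our main tool. If an analytic matrix function is close to a matrix of low rank at a random point, then so are its first two derivatives, in all directions at once.

\begin{lemma}\label{lemD}
Let $\cA$ be a fixed element of $\T$ plus $\nu$ times a standard Gaussian element of a subspace $\cN$. Let $Y$ be a holomorphic matrix function on $\widetilde\Omega$ that is real at real points, has at most $\Lambda^3$ rows and at most $\Lambda^3$ columns, and satisfies $\|Y\|\le3$. Let $j\ge1$ and $\ell\ge0$ be integers, and let $e^{-2\Lambda j}\le\tau\le1$. Outside an event of probability at most $\Lambda^{-4}$, the following holds. If $\cA\in\Omega$ and $s_{\ell+1}(Y)\le\tau$ at $\cA$, then at $\cA$
\begin{equation}\label{der}
s_{2\ell+1}(\partial_HY)\lesssim j\tau\quad\text{and}\quad
s_{4\ell+1}(\partial_H\partial_{H'}Y)\lesssim j^2\tau
\qquad\text{for all unit }H,H'\in\cN.
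\end{equation}
\end{lemma}

\begin{proof}
At real points of $\widetilde\Omega$, define
\[
X:=\frac1\tau\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},\qquad R:=(X-\mathrm iI)^{-1}.
\]
Then $\|R\|\le1$. We first show that, outside an event of probability at most $\Lambda^{-4}$, the condition $\cA\in\Omega$ implies
\begin{equation}\label{res}
\|\partial_HR\|\lesssim j\quad\text{and}\quad\|\partial_H\partial_{H'}R\|\lesssim j^2
\qquad\text{for all unit }H,H'\in\cN.
\end{equation}
We do so by truncating a Taylor series and counting preimages, as in Yomdin's quantitative Sard theorem \cite{Yo}.

Fix a unit $H\in\cN$ and restrict all functions to a real line $z\mapsto\cA'+zH$. Put $\rho:=\Lambda^{-8}/4$. The part of the line in $\Omega$ is covered by $\lesssim1$ intervals $|z-z_0|\le\rho$ whose centres correspond to points of $\Omega$. Consider one of them. The function $X$ is holomorphic and bounded by $3/\tau$ on the disc $|z-z_0|<4\rho$. Let $\widetilde X$ be its Taylor polynomial of degree $d$ at $z_0$, which has real symmetric coefficients, and let $\widetilde R:=(\widetilde X-\mathrm iI)^{-1}$. By Cauchy's estimates, the derivatives of orders $0,1,2$ on the interval are $\lesssim\tau^{-1}$ for $X$ and $\widetilde X$, and $\lesssim2^{-d}\tau^{-1}$ for $X-\widetilde X$. So the first two derivatives of
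\[
R-\widetilde R=R(\widetilde X-X)\widetilde R
\]
are $\lesssim2^{-d}\tau^{-3}$ there. Since $\tau\ge e^{-2\Lambda j}$, we can choose $d\lesssim j$ so that they are at most $1$.

Let $g$ be the real or imaginary part of an entry of $\widetilde R$. It is a rational function of degree $\lesssim j$ with $|g|\le1$ on $\R$. Each of $g$ and $g'$ is either constant or takes every value $\lesssim j$ times. A change of variables therefore gives, for every $\theta\ge1$,
\[
\int_\R|g'|\,dz\lesssim j,\qquad\int_{\{|g'|\le\theta\}}|g''|\,dz\lesssim j\theta.
\]
Hence the set where $|g'|>\theta$ or $|g''|>\theta^2$ has measure $\lesssim j/\theta$. Given the component of $\cA$ orthogonal to $H$, its coordinate along $H$ has density at most $1/\nu\le\Lambda$. We sum over the entries and the intervals and integrate over the lines. Outside an event of probability $\lesssim j/\theta$, we find that $\cA\in\Omega$ implies $\|\partial_HR\|\lesssim\theta$ and $\|\partial_H^2R\|\lesssim\theta^2$.

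Apply this to the elements of an orthonormal basis of $\cN$ and to their normalized pairwise sums. These are at most $\Lambda^6$ directions. Taking $\theta=\Lambda^bj$ with a large absolute $b$ makes the total exceptional probability at most $\Lambda^{-4}$. Linearity and polarization now give \eqref{res}.

Next suppose that \eqref{res} holds and $s_{\ell+1}(Y)\le\tau$ at $\cA$. Let $P$ be the spectral projector of $X(\cA)$ for the interval $[-1,1]$. Then $I-P$ has rank at most $2\ell$, $P$ commutes with $R$, and $\|PR^{-1}\|\le\sqrt2$. Denote the derivatives along $H$ and $H'$ by the subscripts $1$ and $2$. Differentiating the resolvent gives
\[
X_1=-R^{-1}R_1R^{-1},\qquad X_{12}=X_1RX_2+X_2RX_1-R^{-1}R_{12}R^{-1}.
\]
The first identity shows that $\|PX_1P\|\lesssim j$, and likewise $\|PX_2P\|\lesssim j$. For any matrix $W$, the difference $W-PWP$ has rank at most $4\ell$. Therefore $s_{4\ell+1}(X_1)\lesssim j$.

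Multiply the second identity by $P$ on both sides, and substitute $R=PRP+(I-P)R$ in its first two terms. The terms containing $I-P$ have total rank at most $4\ell$, and the remaining terms have norm $\lesssim j^2$. Adding $X_{12}-PX_{12}P$, we get $s_{8\ell+1}(X_{12})\lesssim j^2$. The nonzero singular values of $\tau X_1$ and $\tau X_{12}$ are those of $Y_1$ and $Y_{12}$, each taken twice. This proves \eqref{der}.
\end{proof}

To use Lemma \ref{lemD}, we need directions in which the derivatives have high rank. The next two lemmas provide them. The first uses the following result of \cite{DRVW}: if a matrix $W$ has $n$ columns and $1\le k<n$, then some $k$ columns span a subspace $\mathcal C$ with
\begin{equation}\label{css}
\|W-P_{\mathcal C}W\|_F^2\le(k+1)\sum_{i>k}s_i(W)^2\le n^2s_{k+1}(W)^2.
\end{equation}

\begin{lemma}\label{lemR}
Let $\cA\in\Omega$ and $k\ge1$. Let $\cV\subset\ker\Phi_*^T$ be a subspace with $\dim\cV\ge k(m+n-1)$. Then there is a unit $Z\in\cV$ such that $s_{k+1}(P_\cV\Phi'(M_*)[Z])\gtrsim1$.
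\end{lemma}

\begin{proof}
The dimension condition forces $k<n$. Let $K_i$ be the maps of Lemma \ref{lemS}(ii) at $M_*$. For $\cI\subset\{1,\dots,n\}$ with $|\cI|=k$, the subspace $\cV_\cI:=\sum_{i\in\cI}P_\cV(\ran K_i)$ has codimension at least $k$ in $\cV$. A standard Gaussian element of $\cV$ thus lies within $1/(2n)$ of $\cV_\cI$ with probability at most $(2n)^{-k}$, and there are at most $n^k$ sets $\cI$. Its norm exceeds $2\sqrt{mn}$ with probability at most $1/4$. Hence there is a unit $Z\in\cV$ with
\[
\dist(Z,\cV_\cI)\ge\frac1{4\Lambda^2}\qquad\text{for every }\cI.
\]
Put $W:=P_\cV\Phi'(M_*)[Z]$. Its columns are $P_\cV K_iZ$, so the subspace $\mathcal C$ in \eqref{css} lies in some $\cV_\cI$. By Lemma \ref{lemS}(iii), $Z=W\sigma(M_*)$. Consequently,
\[
\frac1{4\Lambda^2}\le\|(W-P_{\mathcal C}W)\sigma(M_*)\|_F\le n\,s_{k+1}(W)\,\|\sigma(M_*)\|\lesssim s_{k+1}(W).\qedhere
\]
\end{proof}

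\begin{lemma}\label{lemT}
Let $\cS\subset\T$ be a subspace and let $x_1,\dots,x_k\in\R^n$ be orthonormal. There are $x\in\{x_1,\dots,x_k\}$ and a subspace $\cV\subset\M$ of codimension at most $4\dim\cS/(3k)$ such that
\[
\|P_{\cS^\perp}(Z\otimes x)\|_F\ge\tfrac12\|P_\cV Z\|_F\qquad\text{for all }Z\in\M.
\]
\end{lemma}

\begin{proof}
Let $\{Z_l\}$ be an orthonormal basis of $\M$. The elements $Z_l\otimes x_i$ are orthonormal, so $\sum_{i,l}\|P_\cS(Z_l\otimes x_i)\|_F^2\le\dim\cS$. Hence, for some $x=x_i$, the $mn$ singular values $s_l\le1$ of the map $Z\mapsto P_{\cS^\perp}(Z\otimes x)$ satisfy $\sum_l(1-s_l^2)\le\dim\cS/k$. Let $\cV$ be spanned by the right singular vectors with $s_l\ge1/2$.
\end{proof}

Both lower bounds use the same thresholds. Put $\kappa:=\Lambda^{C/5}$, $\xi:=\Lambda^{-C}\eps$, and
\[
\alpha_j:=(\kappa j)^4\xi^j,\qquad\beta_j:=(\kappa j)^3\xi^j,\qquad j=1,2,\dots.
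\]
Since $\xi\ge\eps^2$ and $\kappa j\le\kappa^j$, we have
\[
e^{-2\Lambda j}\le\xi^j\le\beta_j\le\alpha_j\le1.
\]
So Lemma \ref{lemD} applies with $\tau=\alpha_j$ or $\tau=\beta_j$, and the subscript will always serve as its parameter $j$. For large $C$, \eqref{size} gives $\|c^*\|>\eps/\kappa=\alpha_1$ on $\Omega$. Moreover, for integers $1\le h\le a\le\Lambda h$,
\begin{equation}\label{thr}
\alpha_a=\kappa a\,\beta_a,\qquad
\alpha_a\beta_h\ge\frac{(\kappa h)^3}{16}\,\alpha_{a+h}\ge\kappa(a+h)^2\alpha_{a+h}.
\end{equation}

In each of the next two proofs, Lemma \ref{lemD} is applied at most $2N$ times. Each application is made conditionally on some $\cF_t$, with $\cN=\cN_t$, as Lemma \ref{lemG} permits. The function $Y$ and the threshold are then determined by $\cF_t$. In particular, the projectors that describe pass $t+1$ are constants when we differentiate. The directions $H,H'$ may depend on $\cA$, because \eqref{der} holds for all directions. We work on the event that $\cA\in\Omega$ and no exceptional event occurs. Its probability is at least $1-\Lambda^{-2}-2N\Lambda^{-4}\ge1-\Lambda^{-1}$. Note also that the statement $\kappa\lesssim1$ is false once $C$ is large enough.

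We can now prove the first main theorem.

\begin{theorem}\label{thmA}
Assume \eqref{H1} and \eqref{H2}. Let $p\ge1$ and $q\ge0$ be integers with
\begin{equation}\label{budA}
2p(m+n)+q+n\le mn.
\end{equation}
For every separated $N$-pass algorithm of size $(p,q)$, with probability at least $1-\Lambda^{-1}$ we have $\cA\in\Omega$ and
\[
\|\hat c-c^*\|\ge(\Lambda^{-C}\eps)^E\ge(\Lambda^{-C}\eps)^{3^{N/3}}.
\]
\end{theorem}

Condition \eqref{budA} holds, for example, if $p+1\le n/5$ and $q\le mn/5$.

\begin{proof}
Let $\cL_t\subset\R^n$ and $\cW_t\subset\M$ be spanned by the points $x$ and the matrices $Z$ used in passes $2,\dots,t$. Let $P_t$ and $Q_t$ be the projectors onto their orthogonal complements. Then $\cN_t=\cW_t^\perp\otimes\cL_t^\perp$. Define
\[
d_t:=\|P_tc^*\|,\qquad\delta_t:=s_{p+1}(Q_t\Phi_*).
\]
We have $d_1=\|c^*\|>\alpha_1$, and we set $a_1:=1$. We show by induction that
\begin{equation}\label{indA}
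d_t>\alpha_{a_t}\quad\text{and}\quad\delta_t>\beta_{h_t},\qquad2\le t\le N.
\end{equation}
In the step from $t$ to $t+1$, write $a=a_t$ and, if $t\ge2$, $h=h_t$. For a unit $Z\in\cW_t^\perp$, put $H_Z:=Z\otimes(P_tc^*/d_t)$. This is a unit element of $\cN_t$, and $H_Zc^*=d_tZ$.

\emph{Jacobian pass.} This case includes $t=1$. Here $d_{t+1}=d_t$. By \eqref{budA}, the subspace $\cV:=\cW_{t+1}^\perp\cap\ker\Phi_*^T$ has dimension at least $2p(m+n)$. Let $Z\in\cV$ be given by Lemma \ref{lemR} with $k=2p$. By \eqref{dphi} and the inclusion $\cV\subset\cW_{t+1}^\perp$,
\[
s_{2p+1}\bigl(\partial_{H_Z}(Q_{t+1}\Phi_*)\bigr)\ge d_t\,s_{2p+1}\bigl(P_\cV\Phi'(M_*)[Z]\bigr)\gtrsim\alpha_a.
\]
Apply Lemma \ref{lemD} with $Y=Q_{t+1}\Phi_*$, $\ell=p$ and $\tau=\beta_a$. If $\delta_{t+1}\le\beta_a$, we obtain $\alpha_a\lesssim a\beta_a$, that is, $\kappa\lesssim1$. Hence $\delta_{t+1}>\beta_a$, as \eqref{rec} requires.

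\emph{Assembly pass.} Here $\delta_{t+1}=\delta_t$. By \eqref{dc},
\[
\partial_{H_Z}(P_{t+1}c^*)=-d_tP_{t+1}J_*^{-1}\Phi_*^TQ_tZ.
\]
Since $I-P_{t+1}$ has rank at most $p$, some unit $Z\in\cW_t^\perp$ gives
\begin{equation}\label{fwd}
\|\partial_{H_Z}(P_{t+1}c^*)\|\ge d_t\,s_{p+1}(J_*^{-1}\Phi_*^TQ_t)\ge\Lambda^{-7}d_t\delta_t\gtrsim\alpha_a\beta_h.
\end{equation}
Apply Lemma \ref{lemD} with $Y=P_{t+1}c^*$, $\ell=0$ and $\tau=\alpha_{a+h}$. If $d_{t+1}\le\alpha_{a+h}$, then $\alpha_a\beta_h\lesssim(a+h)\alpha_{a+h}$, and \eqref{thr} gives $\kappa\lesssim1$. Hence $d_{t+1}>\alpha_{a+h}$. This proves \eqref{indA}.

\emph{Output.} The point $\hat c$ is determined by $\cF_N$. If $\|\hat c\|>2$, the error exceeds $1$. Otherwise take $Y=c^*-\hat c$. The estimate \eqref{fwd} holds for $t=N$ with $I$ in place of $P_{t+1}$. The same argument then gives $\|\hat c-c^*\|>\alpha_{a_N+h_N}\ge\xi^E$. The last inequality of the theorem follows from \eqref{E3}.
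\end{proof}

The second main theorem allows measurements of any form. An algorithm could now try to measure the products $(u_iv_i^T)\otimes c^*$, which by \eqref{dc} govern the sensitivity of the solution. We control such measurements through a mixed second derivative, in which one direction moves $c^*$ and the other moves the singular vectors.

\begin{theorem}\label{thmB}
Assume \eqref{H1} and \eqref{H2}. Consider any $N$-pass algorithm whose passes $2,\dots,N$ return at most $D$ numbers in total, where
\begin{equation}\label{budB}
D+2mn\le mn^2/400.
\end{equation}
With probability at least $1-\Lambda^{-1}$, we have $\cA\in\Omega$ and
\[
\|\hat c-c^*\|\ge(\Lambda^{-C}\eps)^{F_{N+1}}.
\]
\end{theorem}

\begin{proof}
Condition \eqref{budB} forces $m\ge n\ge800$. Put $\ell:=\lfloor n/48\rfloor$ and $w:=\lfloor mn/3\rfloor$. Define linear maps $T_t:\M\to\T$ and $Y_t:\R^n\to\T$ by
\[
T_tZ:=P_{\cN_t}(Z\otimes c^*),\qquad Y_t:=T_t\Phi_*.
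\]
Their transposes vanish on $\cS_t$. For $H\in\cN_t$, the definition and \eqref{dc} give
\begin{equation}\label{adj}
T_t^TH=Hc^*,\qquad\partial_Hc^*=-J_*^{-1}Y_t^TH.
\end{equation}
We show by induction that
\begin{equation}\label{indB}
s_{\ell+1}(Y_t)>\alpha_{F_{t+1}}\quad\text{and}\quad s_{w+1}(T_t)>\beta_{F_t},\qquad1\le t\le N.
\end{equation}
For $t=1$, both maps are $\|c^*\|$ times an isometry, so \eqref{indB} holds. Suppose that it holds for some $t<N$, and write $a=F_{t+1}$ and $h=F_t$. Then $h\le a\le2h$, so \eqref{thr} applies.

\emph{A direction that moves $c^*$.} We have $s_{\ell+1}(J_*^{-1}Y_t^T)\ge\Lambda^{-7}\alpha_a$. By \eqref{adj}, there are orthonormal $x_1,\dots,x_{\ell+1}$ and unit $H_i\in\cN_t$ such that $\partial_{H_i}c^*=\lambda_ix_i$ with $\lambda_i\gtrsim\alpha_a$. At the given point $\cA$, consider
\[
\cS:=\cS_{t+1}+\M\otimes c^*+(\ran\Phi_*)\otimes\R^n.
\]
By \eqref{budB}, $\dim\cS\le mn^2/400$. Lemma \ref{lemT} selects one of the vectors $x_i$, which we call $x$, with corresponding $H$ and $\lambda$. Since $\ell+1>n/48$, it also gives a subspace $\cV_1\subset\M$ of codimension at most $0.16\,mn$ such that
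\begin{equation}\label{V1}
\|P_{\cS^\perp}(Z\otimes x)\|_F\ge\tfrac12\|P_{\cV_1}Z\|_F,\qquad Z\in\M.
\end{equation}
Now $(\partial_HT_{t+1})Z=\lambda P_{\cN_{t+1}}(Z\otimes x)$, $\cS^\perp\subset\cN_{t+1}$, and $\dim\cV_1\ge2w+1$. Therefore
\[
s_{2w+1}(\partial_HT_{t+1})\ge\lambda/2\gtrsim\alpha_a.
\]
Apply Lemma \ref{lemD} to $T_{t+1}$, with rank parameter $w$ and $\tau=\beta_a$. If $s_{w+1}(T_{t+1})\le\beta_a$, then \eqref{thr} gives $\kappa\lesssim1$. This proves the second inequality of \eqref{indB} for $t+1$.

\emph{A direction that moves only the singular vectors.} Let $\cV_2$ be spanned by the first $w+1$ right singular vectors of $T_t$, and put $\cV:=\cV_1\cap\cV_2\cap\ker\Phi_*^T$. Since $m\ge150$,
\[
\dim\cV\ge\frac{mn}3-0.16\,mn-n\ge\frac{mn}6\ge4\ell(m+n-1).
\]
Let $Z\in\cV$ be given by Lemma \ref{lemR} with $k=4\ell$. As $Z\in\cV_2$, \eqref{adj} and \eqref{indB} provide a unit $H'\in\cN_t$ with $H'c^*=\mu Z$ and $\mu>\beta_h$. By \eqref{dphi}, $\partial_{H'}c^*=0$ and $\partial_{H'}\Phi_*=\mu\Phi'(M_*)[Z]$ at $\cA$.

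\emph{The mixed derivative.} For $y\in\R^n$, the product rule gives
\begin{align*}
\partial_H\partial_{H'}(\Phi_*y\otimes c^*)
={}&(\partial_{H'}\Phi_*)y\otimes\partial_Hc^*+(\partial_H\Phi_*)y\otimes\partial_{H'}c^*\\
&+(\partial_H\partial_{H'}\Phi_*)y\otimes c^*+\Phi_*y\otimes\partial_H\partial_{H'}c^*.
\end{align*}
At $\cA$, the second term vanishes and the last two lie in $\cS$. We project onto $\cS^\perp\subset\cN_{t+1}$ and use \eqref{V1} and $\cV\subset\cV_1$ to get
\[
\|(\partial_H\partial_{H'}Y_{t+1})y\|_F\ge\tfrac12\lambda\mu\,\|P_\cV\Phi'(M_*)[Z]y\|_F.
\]
By the choice of $Z$, it follows that $s_{4\ell+1}(\partial_H\partial_{H'}Y_{t+1})\gtrsim\alpha_a\beta_h$. Apply Lemma \ref{lemD} to $Y_{t+1}$ with $\tau=\alpha_{a+h}$. If $s_{\ell+1}(Y_{t+1})\le\alpha_{a+h}$, then $\alpha_a\beta_h\lesssim(a+h)^2\alpha_{a+h}$, and \eqref{thr} gives $\kappa\lesssim1$. Since $a+h=F_{t+2}$, this completes the proof of \eqref{indB}.

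\emph{Output.} Put $a=F_{N+1}$. As before, we may suppose that $\|\hat c\|\le2$. By \eqref{adj} and \eqref{indB}, some unit $H\in\cN_N$ satisfies $\|\partial_Hc^*\|\gtrsim\alpha_a=\kappa a\beta_a$. Lemma \ref{lemD}, applied to $c^*-\hat c$ with rank parameter $0$ and $\tau=\beta_a$, gives $\|\hat c-c^*\|>\beta_a\ge\xi^a$.
\end{proof}

It remains to show that the exponents are attained.

\begin{theorem}\label{thmC}
Assume \eqref{H1} and \eqref{H2}, and let $\cA\in\Omega$.
\begin{itemize}
\item[\rm(i)] With any sequence of steps {\rm(a)} and {\rm(b)}, Algorithm \ref{alg} is separated and $\|\hat c-c^*\|\le(\Lambda^{C/2}\eps)^E$. It satisfies \eqref{budA} if $N\le n/4$.
\item[\rm(ii)] With step {\rm(c)} throughout, $\|\hat c-c^*\|\le(\Lambda^{C/2}\eps)^{F_{N+1}}$. The algorithm satisfies \eqref{budB} if $N\le n/800$.
\end{itemize}
\end{theorem}

\begin{proof}
For $x,y$ of norm at most $r_0$,
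\[
x^+-c^*=J(y)^{-1}\int_0^1\bigl(J(y)-J(c^*+s(x-c^*))\bigr)(x-c^*)\,ds.
\]
By \eqref{lip}, there is $\eta$ with $1\le\eta\lesssim1$ such that
\[
\|x^+-c^*\|\le\eta\|x-c^*\|\max\{\|x-c^*\|,\|y-c^*\|\}.
\]
For large $C$, \eqref{size} gives $\zeta:=\eta\|c^*\|\le\Lambda^{C/2}\eps<1$. Suppose that $\eta\|x-c^*\|\le\zeta^a$ and $\eta\|y-c^*\|\le\zeta^h$ with $1\le h\le a$. Then $x$ and $y$ have norm at most $2\|c^*\|\le r_0$, and so $\eta\|x^+-c^*\|\le\zeta^{a+h}$.

Initially $(a,h)=(1,1)$. Steps (a), (b) and (c) replace $(a,h)$ by $(a+h,h)$, $(a,a)$ and $(a+h,a)$, respectively, and the output has error at most $\zeta^{a+h}$. In case (i), the final value of $a+h$ is $E$ by \eqref{rec}. In case (ii), it is $F_{N+1}$.

In case (i), with $K$ Jacobian passes, we may take $p=N-K$ and $q=Kn$. The left side of \eqref{budA} is then at most $4Nm$. In case (ii), we may take $D=2(N-1)mn$. This gives the stated ranges of $N$.
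\end{proof}

\section{Applications to two-step algorithms}\label{sec4}

We now return to the estimate \eqref{FSLL}. The first corollary shows that its base cannot be raised with two assemblies and one Jacobian per iteration, even on polynomially conditioned problems with an exponentially accurate initial point.

\begin{corollary}\label{corA}
Let $\varrho>3$ and let $n$ be sufficiently large. Consider any method that forms $A(c^0)$ and $J(c^0)$, and then uses two matrices $A(x)$ and one approximate Jacobian per iteration, in any order and with any amount of memory. Let $m=n$, $A_0=\operatorname{diag}(n,\dots,1)$ and $\sigma^*=\sigma(A_0)+e^{-n}e_1$, and let $\cA$ be standard Gaussian. With probability at least $1-1/n$,
\[
\|\cA\|_F\le n^7,\qquad\|J(c^*)^{-1}\|\le4n^7,\qquad\|c^0-c^*\|\le4n^7e^{-n},
\]
and the iterate with $k=\lfloor n/10\rfloor$ satisfies
\[
\|c^k-c^*\|\ge\exp(-6n\,3^k)>e^n\,2^{-\varrho^k}.
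\]
\end{corollary}

\begin{proof}
The iterate $c^k$ is the output of a separated algorithm with $N=3k+2$, $p=2k$ and $q=(k+1)n$. For large $n$, condition \eqref{budA} holds, and \eqref{H2} holds with $\Lambda=n$. Apply Theorem \ref{thmA} and Lemma \ref{lemC}, noting that $\Lambda^{-C}\eps\ge e^{-2n}$ and $E\le3^{k+1}$. The last inequality holds because $(\varrho/3)^k$ grows exponentially with $n$.
\end{proof}

At a fixed size, the exponents cannot be improved for almost any choice of the basis matrices.

\begin{corollary}\label{corB}
Fix $m$, $n$, $N$ and a matrix $A_0$ with distinct positive singular values. Fix a deterministic separated algorithm that has a fixed order of passes and satisfies \eqref{budA} with $p\ge1$. For $l=1,2,\dots$, choose a target at distance $e^{-l^2}$ from $\sigma(A_0)$. Let $\hat c_l$ be the output for this target, and let $c_l^*$ be the solution nearest to $c^0$. For Lebesgue-almost every $(A_1,\dots,A_n)$, the solution $c_l^*$ exists for all large $l$ and
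\[
\limsup_{l\to\infty}\frac{\log\|\hat c_l-c_l^*\|}{\log\|c^0-c_l^*\|}\le E.
\]
The same holds, with $F_{N+1}$ in place of $E$, for any deterministic algorithm satisfying \eqref{budB}.
\end{corollary}

\begin{proof}
Take $\overline{\cA}=0$, $\nu=1$ and $\Lambda=l^2$. For large $l$, Theorem \ref{thmA} or Theorem \ref{thmB} applies, with failure probability at most $l^{-2}$. By the Borel--Cantelli lemma, its conclusion holds almost surely for all large $l$. Both $\log(\Lambda^{-C}\eps)$ and, by \eqref{size}, $\log\|c^0-c_l^*\|$ equal $-l^2+O(\log l)$. Finally, Gaussian and Lebesgue measure have the same null sets.
\end{proof}

\begin{example}
The experiments in \cite{FSLL} use basis matrices with uniformly distributed entries and the sizes $(m,n)=(100,60)$, $(300,120)$ and $(600,300)$. With the values \eqref{two}, condition \eqref{budA} holds for $k\le8$, $k\le20$ and $k\le46$, respectively. The convergence histories reported there for the Cayley-free algorithm end after two to four iterations. By Corollary \ref{corB}, in these ranges no deterministic method with the same schedule and size has an error exponent larger than $3^k$, for almost every draw of the basis matrices. This is a statement about the limit of small initial errors. We have not optimized $C$, and we do not claim that \eqref{H2} holds for the particular initial points used in \cite{FSLL}. Theorem \ref{thmB} needs $n\ge800$ and so does not cover these sizes.
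\end{example}

\end{document}
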